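# Outliers on an Unknown Surface: Sharp Limits to the Better Solution Principle in Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong (2014) considered a linear model in which a fraction of the responses follow an unknown regression function $R$, and proved that trimmed least squares weakly separates clean subsamples from contaminated ones. We determine how accurately any method can estimate the coefficients in this model. We assume normal errors with known variance, bounded coefficients, nondegenerate i.i.d. covariates in $[0,1]^p$ with $p$ fixed, and a bounded $s$-Hölder function $R$ with $0<s\le1$. When the outlier proportion is known up to a tolerance between $n^{-1/2}$ and $n^{-1/6}$, and its limit lies in $(0,1/2)$, the minimax rate is $\max\{n^{-1/6},n^{-2s/(6s+p)}\}$. When it is only known to lie in a fixed interval below $1/2$, the rate is $\max\{n^{-1/6},n^{-2s/(8s+p)}\}$. Thus one unknown scalar costs a power of $n$ exactly when $s<p/4$. The lower bounds hold for each fixed covariate distribution with a bounded density, except for an unknown proportion and $p/8<s<p/4$, where our distribution depends on $n$. Both rates are attained by an objective function built from neighbouring residuals. It has the strong separation property, and no objective function has this property uniformly at a resolution of smaller order.

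**KEY WORDS:** Contaminated regression; Least trimmed squares; Minimax lower bound; Moment matching; Separation property.

## 1 Introduction

Robust regression often proceeds by searching for a subsample that fits well. Xiong (2014) asked when a better objective value gives a statistically better answer, and called this the *better solution principle* (BSP). The main tool in that paper is separation. An objective function $\psi_n$ *strongly separates* a set $\mathfrak A$ of good decisions from a set $\mathfrak B$ of bad ones if $P(\sup_{\mathfrak A}\psi_n<\inf_{\mathfrak B}\psi_n)\to1$. *Weak* separation compares only one nonrandom pair of decisions at a time.

Section 6 of that paper treats the model
$$
y_i=x_i^\top\beta+\varepsilon_i\quad(i\notin\mathcal O),\qquad y_i=R(x_i)+\varepsilon_i\quad(i\in\mathcal O),\tag{1}
$$
where the outlier set $\mathcal O\subset\{1,\dots,n\}$ and the function $R$ are unknown. Its Theorem 6.1 states that the residual sum of squares weakly separates clean subsamples from those with a positive fraction of outliers. For data without covariates, its Proposition 5.1 also gives a consistent estimator, but no such result is given for (1).

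Least squares on a nonrandom clean subsample of size proportional to $n$ has error of order $n^{-1/2}$. One may therefore hope that a good enough objective function comes close to this accuracy. We show that none does so uniformly, and we find the best possible accuracy. Assume normal errors with known variance, bounded coefficients, nondegenerate random covariates in $[0,1]^p$, and a bounded $s$-Hölder $R$ with $s\le1$. The minimax rates for $\|\hat\beta-\beta\|$, with the worst case also taken over the covariate distribution, are as follows. Section 2.1 gives the precise assumptions.

| Outlier proportion | $s<p/6$ | $p/6\le s<p/4$ | $s\ge p/4$ |
|---|---|---|---|
| known up to a small tolerance | $n^{-2s/(6s+p)}$ | $n^{-1/6}$ | $n^{-1/6}$ |
| unknown | $n^{-2s/(8s+p)}$ | $n^{-2s/(8s+p)}$ | $n^{-1/6}$ |

The closest earlier work falls into four groups.

- *Unstructured outliers.* She and Owen (2011) studied regression with arbitrary mean shifts. For a location parameter with a constant fraction of such shifts, Kotekal and Gao (2024) obtained the minimax rate $(\log n)^{-1/2}$. Diakonikolas et al. (2026) obtained the same order, in fixed dimension, for normal covariates and arbitrary contamination of the responses.
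- *Finite mixtures.* The rate $n^{-1/6}$ is known for two-component mixtures (Heinrich and Kahn 2018; Wu and Yang 2020), and our lower bound of this order uses their moment-matching idea. The use of Hermite moments and their determinants follows Lindsay (1989).
- *Semiparametric mixtures of regressions.* Butucea, Ngueyep Tzoumpe, and Vandekerkhove (2017) and Werner, Holzmann, and Vandekerkhove (2020) estimate covariate-dependent mixture parameters locally, at the usual nonparametric rates. Here the target is the global parameter $\beta$, and the two components may merge.
- *Nonparametric functionals.* Robins et al. (2009) derived lower bounds by comparing two mixtures of product measures. Shen et al. (2020) estimated a regression variance from close pairs of covariates, and proved optimality by moment matching on a design with gaps. We borrow the close pairs and, in one range of $s$, the design.

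To our knowledge, the two exponents that depend on $s$, and the gap between them, are new. The lower bound rests on two random outlier surfaces that produce the same low-order moments for different coefficients, even when the outlier proportions differ. The upper bound rests on a polynomial inequality which shows that this matching cannot be taken one order further.

Section 2 sets up the model and shows that the weak separation of trimmed least squares does not yield consistency. Section 3 proves the lower bound. Section 4 constructs an objective function that attains it. Section 5 discusses the results and their limitations.

## 2 The contaminated regression model

### 2.1 Assumptions

Fix $p\ge1$, $s\in(0,1]$, $L>0$ and $\lambda\in(0,1/12)$. We call the distribution of the covariates the *design*.

**Assumption 2.1.** The $x_i$ are i.i.d. on $[0,1]^p$, and the smallest eigenvalue of $E x_ix_i^\top$ is at least $\lambda$. The $\varepsilon_i$ are i.i.d. $N(0,1)$ and independent of the $x_i$. The set $\mathcal O$ is nonrandom.

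**Assumption 2.2.** We have $\|\beta\|\le L$, $|R|\le L$ and $|R(x)-R(x')|\le L\|x-x'\|^s$.

**Assumption 2.3.** The proportion $\epsilon=|\mathcal O|/n$ lies in a known interval $\mathcal E_n$ of one of the following types.

- *Known proportion* ($\kappa=3$): $\mathcal E_n=[\epsilon_*-\omega_n,\epsilon_*+\omega_n]$, where $0<\epsilon_*<1/2$, $\sqrt n\,\omega_n\to\infty$ and $\omega_n\le n^{-1/6}$.
- *Unknown proportion* ($\kappa=4$): $\mathcal E_n=[\epsilon_-,\epsilon_+]$, where $0\le\epsilon_-<\epsilon_+<1/2$.

The tolerance $\omega_n$ accommodates the case in which each observation is an outlier with known probability $\epsilon_*$. Let $\mathfrak M_n$ be the class of all designs, $\beta$, $R$ and $\mathcal O$ satisfying these assumptions. Put
$$
r=r_n=\max\{n^{-1/6},\ n^{-2s/(2\kappa s+p)}\}.\tag{2}
$$
Throughout, $n$ is large. The notation $\lesssim$ hides constants that depend neither on $n$ nor on the member of $\mathfrak M_n$.

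### 2.2 An example where the best subsample fails

The least trimmed squares (LTS) estimator of Rousseeuw (1984) minimizes $V_n(b)$, the sum of the $m$ smallest squared residuals divided by $n$. The following example satisfies the conditions in Remark 6.1 of Xiong (2014). It exhibits the familiar bias of trimming under one-sided contamination.

**Proposition 2.1.** *Let $p=1$, $x_i\sim U[0,1]$, $\beta=0$, $R\equiv L$, $|\mathcal O|/n\to\epsilon_*\in(0,1/2)$ and $m/n\to\tau\in(0,1)$. Under Assumption 2.1, $P(|\hat\beta_{\rm LTS}|>c)\to1$ for some $c>0$.*

*Proof.* Let $Y\sim(1-\epsilon_*)N(0,1)+\epsilon_*N(L,1)$, and let $a$ be the $\tau$-quantile of $|Y|$. Let $\mathcal A$ index the $m$ smallest $|y_i|$. By the law of large numbers,
$$
n^{-1}\sum_{i\in\mathcal A}x_iy_i\to\theta:=\tfrac12E[Y1\{|Y|\le a\}]>0
$$
in probability. Using the subsample $\mathcal A$ at $b=\theta$ gives $V_n(\hat\beta_{\rm LTS})\le V_n(0)-\theta^2+o_p(1)$. The function $\sqrt{V_n}$ is 1-Lipschitz, and $V_n(0)\le a^2+o_p(1)$. Hence $|\hat\beta_{\rm LTS}|\ge\theta^2/(2a)-o_p(1)$. ∎

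### 2.3 Three moment relations

For a trial coefficient $b$, the residual at $x$ has mean $u=x^\top(\beta-b)$ if the observation is good, and mean $v=R(x)-x^\top b$ otherwise. Put $q=1-\epsilon$ and $m_k=qu^k+\epsilon v^k$. For a trial proportion $\zeta$, define
$$
G_2=m_1^2-\zeta m_2,\qquad G_3=m_1m_2-\zeta m_3,\qquad G_4=m_1m_3-m_2^2 .
$$
With $\eta=\epsilon-\zeta$ and $\gamma=1-\epsilon-\zeta$, expansion gives
$$
\begin{aligned}
G_2&=\epsilon\eta v^2+2\epsilon quv+q\gamma u^2,\\
G_3&=\epsilon\eta v^3+\epsilon quv(u+v)+q\gamma u^3,\\
G_4&=\epsilon quv(v-u)^2 .
\end{aligned}\tag{3}
$$
All three vanish when $(b,\zeta)=(\beta,\epsilon)$. The next lemma is a converse. Its multipliers do not involve $v$, so it can be averaged over $x$ without estimating $R$.

**Lemma 2.1.** *For all real $u,v$ and all $\epsilon,\zeta\in[0,1/2)$,*
$$
\gamma u^2m_2\le u^2G_2+\frac{2}{1-\zeta}\big[qu(G_3-uG_2)-\eta G_4\big].
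$$

*Proof.* By (3),
$$
G_3-uG_2=\epsilon v(v-u)(\eta v+qu).\tag{4}
$$
Since $q+\eta=1-\zeta$, the bracket equals $(1-\zeta)\epsilon qu^2v(v-u)$. Since $\eta+2q=1+\gamma$, the right-hand side equals $u^2[(1+\gamma)\epsilon v^2+\gamma qu^2]$. ∎

The relation $G_4$ is needed only when $\eta\ne0$. This is the source of the two values of $\kappa$.

## 3 The lower bound

### 3.1 Priors with matching moments

We use two priors, indexed by $\nu=0,1$. Each is specified by a proportion $\epsilon_\nu$, a number $a_\nu$, and a random function $Z_\nu$ on $\mathbb R^p$. Given $\delta,h\in(0,1]$, put each index in $\mathcal O$ independently with probability $\epsilon_\nu$, and set
$$
\beta_\nu=(\delta a_\nu,0,\dots,0)^\top,\qquad R(x)=\delta x^{(1)}Z_\nu(x/h),\tag{5}
$$
where $x^{(1)}$ is the first coordinate. The labels, $Z_\nu$, the covariates and the errors are independent.

In every construction, a constant $A$ will bound $|a_\nu|$, $|Z_\nu|$ and the Lipschitz constant of $Z_\nu$. Then
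$$
|R(x)-R(x')|\le2A\delta\min\{1,\|x-x'\|/h\}\le2A\delta h^{-s}\|x-x'\|^s.\tag{6}
$$
Write
$$
M_{\nu,k}(x)=(1-\epsilon_\nu)a_\nu^k+\epsilon_\nu Z_\nu(x)^k.
$$
A multi-index $\alpha=(\alpha_1,\dots,\alpha_k)$ is *matched* at points $t_1,\dots,t_k$ if $E\prod_iM_{\nu,\alpha_i}(t_i)$ does not depend on $\nu$. Let $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $z=A^2\delta^2$.

The first lemma is the standard Hermite calculation; see Cai and Low (2011) and Wu and Yang (2020).

**Lemma 3.1.** *Condition on $x_1,\dots,x_k$, and suppose that $EM_{\nu,1}(x_i/h)=0$ for all $i,\nu$. The two laws of $(y_1,\dots,y_k)$ satisfy*
$$
d_H^2\le e^{kz/2}\sum_{\alpha}\frac{z^{|\alpha|}}{\alpha!},
$$
*where the sum is over the $\alpha$ that are not matched at $x_1/h,\dots,x_k/h$.*

*Proof.* Write $y=\theta+\varepsilon$, where $\theta$ is the random vector of means. Then $|\theta_i|\le\sqrt z$ and $E_\nu\theta=0$. For matched $\alpha$, we have $E_0\theta^\alpha=E_1\theta^\alpha$.

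The density of $y$ relative to $N(0,I_k)$ is
$$
g_\nu(y)=E_\nu e^{\theta^\top y-\|\theta\|^2/2}=\sum_\alpha E_\nu\theta^\alpha\,H_\alpha(y)/\alpha!,
$$
where the Hermite polynomials $H_\alpha$ are orthogonal with squared norms $\alpha!$. Jensen's inequality gives $g_\nu\ge e^{-kz/2}$. Hence $(\sqrt{g_0}-\sqrt{g_1})^2\le e^{kz/2}(g_0-g_1)^2/4$. Integrate, and use $|E_0\theta^\alpha-E_1\theta^\alpha|\le2z^{|\alpha|/2}$. ∎

We first match moments with random constants in place of random functions.

**Lemma 3.2.** *Let $0<\epsilon_1<\epsilon_0<1/2$. There are numbers with $a_1-a_0=1$ and nondegenerate two-valued random variables $Z_0,Z_1$, on a common probability space, such that*
$$
M_{0,1}=M_{1,1},\qquad M_{0,2}=M_{1,2},\qquad EM_{0,3}=EM_{1,3},\qquad EM_{\nu,1}=0 .
$$

*Proof.* In (3), take $u=1$, $\epsilon=\epsilon_1$ and $\zeta=\epsilon_0$, so that $\eta<0$. As a function of $v$, $G_2$ is a concave quadratic with $G_2(0)=q\gamma>0$ and $G_2(1)=1-\zeta>0$. Its roots therefore satisfy $v_-<0$ and $v_+>1$.

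By (4), $G_3(v_-)>0$. The identity $G_3-vG_2=q(1-v)(\epsilon v+\gamma)$ gives $G_3(v_+)<0$. Choose $Z_1$ with values $v_-,v_+$ so that $EG_3(Z_1)=0$.

Set $a_1=1$, $a_0=0$ and $Z_0=M_{1,1}/\zeta$. Then $M_{0,1}=M_{1,1}$. Since $G_2(Z_1)=0$,
$$
M_{0,2}=M_{1,1}^2/\zeta=M_{1,2},\qquad M_{0,3}=M_{1,1}M_{1,2}/\zeta=M_{1,3}+G_3(Z_1)/\zeta .
$$
Finally, subtract $EM_{1,1}$ from each of $a_0,a_1,Z_0,Z_1$. The binomial formula shows that the first three identities persist, and the fourth now holds. ∎

A continuous function cannot move between two values without taking intermediate ones. To handle designs without gaps, we need Lipschitz random functions whose moments match at all distances. We obtain them by prescribing cumulants.

Call symmetric tensors $(T_1,\dots,T_k)$ on a finite-dimensional space *admissible* if they lie in the interior of the set of cumulant sequences of finitely supported laws. For example, $(0,T_2)$ is admissible when $T_2$ is positive definite.

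**Lemma 3.3.** *(i) An admissible pair can be extended admissibly by any symmetric $T_3$.*

*(ii) Given two admissible sequences of length $k-1$, positive numbers $\epsilon_0,\epsilon_1$ and a symmetric $k$-tensor $D$, there are admissible extensions with $\epsilon_0T_{0,k}-\epsilon_1T_{1,k}=D$.*

*Proof.* The $k$th cumulant is the $k$th moment plus a polynomial in lower moments, so we may work with moments. The moment sequences of length $k$ form a convex set. It has nonempty interior because monomials are linearly independent. Its interior projects onto the interior of the corresponding set for length $k-1$. Thus every admissible sequence has an admissible extension.

Mix a law with mass $j^{-k}$ at the point $jw$, and let $j\to\infty$. This shows that adding $w^{\otimes k}$ to the last moment preserves the closure of the convex set, and hence its interior. We may therefore add to $T_k$ any element of the convex cone $\mathcal C_k$ generated by the tensors $w^{\otimes k}$.

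These tensors span all symmetric $k$-tensors. So $\mathcal C_k-\mathcal C_k$ is the whole space, which proves (ii). Since $\mathcal C_3=-\mathcal C_3$, it also proves (i). ∎

**Lemma 3.4.** *Let $0<\epsilon_1\le\epsilon_0<1/2$, with $\epsilon_1=\epsilon_0$ if $\kappa=3$ and $\epsilon_1<\epsilon_0$ if $\kappa=4$. For every $K\ge3$ there are numbers with $|a_1-a_0|\ge1$ and random functions $Z_0,Z_1$ with the following properties.*

1. *They are bounded and Lipschitz, with nonrandom bounds.*
2. *The restrictions of $Z_\nu$ to sets at mutual sup-norm distance at least 3 are independent.*
3. *$EM_{\nu,1}(x)=0$ for all $x$.*
4. *At any points, every $\alpha$ with $|\alpha|<\kappa$ is matched.*
5. *$EM_{0,k}(x)=EM_{1,k}(x)$ for all $x$ and all $k\le K$.*

*Proof.* *Step 1: scalar cumulants.* We choose $a_\nu$, a mean $\mu_\nu$, a variance $V_\nu>0$ and a third cumulant $U_\nu$. For $\kappa=4$, take those of Lemma 3.2. For $\kappa=3$, take
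$$
a_\nu=(-1)^\nu,\qquad \mu_\nu=-a_\nu(1-\epsilon_\nu)/\epsilon_\nu,\qquad V_\nu=1,
$$
and choose $U_\nu$ so that $EM_{\nu,3}=0$. In both cases, random constants with these cumulants satisfy properties 3 and 4, and property 5 for $k\le3$.

*Step 2: a class of random functions.* For $t\in\mathbb Z^p$, let
$$
\varphi_t(x)=\prod_{l=1}^p\cos\!\big(\tfrac\pi2(x^{(l)}-t^{(l)})\big)\,1\{|x^{(l)}-t^{(l)}|\le1\},
$$
and let $\rho(x,x')=\sum_t\varphi_t(x)\varphi_t(x')$. Then $\rho(x,x)=1$. Let $F(x)$ be the vector $(\varphi_i(x)\varphi_j(x))_{i,j\in\{0,1\}^p}$. We take
$$
Z_\nu(x)=\mu_\nu+\sum_{t\in\mathbb Z^p}\xi_{\nu,t}^\top F(x-t),
$$
where, for each $\nu$, the vectors $\xi_{\nu,t}$ are i.i.d., centred and finitely supported. Properties 1 and 2 hold because $F$ is Lipschitz and vanishes outside $(-1,2)^p$.

For a $k$-tensor $T$, write
$$
[T](x_1,\dots,x_k)=\sum_tT\big(F(x_1-t),\dots,F(x_k-t)\big).
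$$
If $T_{\nu,k}$ is the $k$th cumulant of $\xi_{\nu,t}$ and $k\ge2$, then $[T_{\nu,k}]$ is the $k$th joint cumulant function of $Z_\nu$.

*Step 3: functions of the form $[T]$.* The product $\varphi_i\varphi_j$ vanishes unless $\|i-j\|_\infty\le1$. Lattice points that are pairwise this close lie in a common cube $t+\{0,1\}^p$.

Consider a sum over such tuples of lattice points, with translation-invariant coefficients. Share each term equally among the cubes containing its tuple. This rewrites the sum as a sum of translates of one finite sum over $\{0,1\}^p$. We use this device three times.

First,
$$
\rho(x,x')^2=\sum_{i,j}(\varphi_i\varphi_j)(x)\,(\varphi_i\varphi_j)(x')=[T_2^*](x,x'),
$$
where $T_2^*$ is diagonal with positive entries.

Second,
$$
\rho(x,x')\rho(x',x'')\rho(x'',x)=\sum_{i,j,l}(\varphi_l\varphi_i)(x)\,(\varphi_i\varphi_j)(x')\,(\varphi_j\varphi_l)(x'')
$$
equals $[T_3^*](x,x',x'')$ for some $T_3^*$. We may symmetrize $T_3^*$, because the left-hand side is symmetric.

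Third, let $\mathcal P_k$ be the space of homogeneous forms of degree $2k$ in the $\varphi_t(x)$ with translation-invariant coefficients. Then $\mathcal P_k$ consists exactly of the functions $[T](x,\dots,x)$ with $T$ a symmetric $k$-tensor. Moreover, $\mathcal P_k\mathcal P_l\subset\mathcal P_{k+l}$. Every $\mathcal P_k$ contains the constants, since $\sum_t\varphi_t^2=1$.

*Step 4: orders up to three.* Take $T_{\nu,1}=0$, $T_{\nu,2}=V_\nu T_2^*$ and $T_{\nu,3}=U_\nu T_3^*$. This is admissible by Lemma 3.3(i). Each $Z_\nu(x)$ then has the three cumulants chosen in Step 1. Furthermore,
$$
\operatorname{Cov}\big(Z_\nu(x),Z_\nu(x')^2\big)=(U_\nu+2\mu_\nu V_\nu)\rho(x,x')^2 .
$$
So, for $k=1,2$, the covariance of $M_{\nu,1}(x)$ and $M_{\nu,k}(x')$ is $\rho(x,x')^2$ times its value for the random constants. Likewise, the third joint cumulant of $M_{\nu,1}$ is $[T_3^*]$ times its value for the random constants. Together with the means, these quantities determine all the required moments with $|\alpha|\le3$. Properties 3 and 4 follow, as does property 5 for $k\le3$.

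*Step 5: higher orders.* Let $k\ge4$, and suppose that admissible cumulants have been chosen up to order $k-1$. The moment–cumulant formula gives
$$
EM_{\nu,k}(x)=\epsilon_\nu[T_{\nu,k}](x,\dots,x)+g_\nu(x),
$$
where $g_\nu\in\mathcal P_k$ is already determined. Write $g_1-g_0=[D](x,\dots,x)$, and apply Lemma 3.3(ii). Continue until $k=K$, and take finitely supported laws with the resulting cumulants. ∎

### 3.2 A bound for all estimators and objective functions

**Theorem 3.1.** *Under Assumptions 2.1–2.3, for every $\vartheta>0$ there is $c>0$ such that, for large $n$,*
$$
\inf_{\hat\beta}\ \sup_{\mathfrak M_n}P\big(\|\hat\beta-\beta\|\ge cr_n\big)\ge\tfrac12-\vartheta .
$$
*The infimum includes randomized estimators. Unless $\kappa=4$ and $p/8<s<p/4$, the same holds when the design is fixed at any distribution that satisfies Assumption 2.1 and has a bounded density. In that case $c$ may depend on the density bound.*

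*Proof.* For $\kappa=3$, take $\epsilon_0=\epsilon_1=\epsilon_*$. For $\kappa=4$, both proportions will be interior points of $\mathcal E_n$. Then $|\mathcal O|/n\in\mathcal E_n$ with prior probability tending to one.

Take $\delta=2cr$ in (5). In each case below, $h^s\gtrsim r$, and $A$ and $h$ do not depend on $c$. By (6), Assumption 2.2 holds for small $c$.

Let $\mathbb P_\nu$ be the law of the data under prior $\nu$. We show that
$$
d_H^2(\mathbb P_0,\mathbb P_1)\lesssim c^6+o(1).\tag{7}
$$
This suffices. Indeed, $\|\beta_0-\beta_1\|\ge2cr$, so every estimator satisfies
$$
\max_\nu\mathbb P_\nu(\|\hat\beta-\beta_\nu\|\ge cr)\ge(1-d_H)/2.
$$
The design is the same under both priors, and $d_H^2$ is subadditive over products. We may therefore condition on the covariates, add the bounds of Lemma 3.1 over independent groups of observations, and take expectations. We assume $z\le1$ and $c\le1$.

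*Case 1: $r=n^{-1/6}$.* Take $h=1$, $\epsilon_0=\epsilon_1$, $a_\nu=(-1)^\nu$ and $Z_\nu\equiv-a_\nu(1-\epsilon_\nu)/\epsilon_\nu$. The observations are independent, $M_{\nu,1}=0$, and $M_{0,2}=M_{1,2}$. Hence $d_H^2\lesssim nz^3\lesssim c^6$.

*Case 2: $s\le p/(2\kappa)$.* Here $n^2r^{2\kappa+p/s}=1$ and $nr^{p/s}\le1$. Let $\bar f$ bound the design density. Take $h=c_1r^{1/s}$, with $c_1$ so small that
$$
\Lambda:=n\bar f(6h)^p\le e^{-3}/2 .
$$
Use Lemma 3.4, with $K$ so large that $nr^{2K}\to0$.

Join $i$ and $j$ when $\|x_i-x_j\|_\infty<3h$. By property 2, the connected components of this graph are independent groups. Counting spanning trees shows that the expected number of components of size $k\ge2$ is at most
$$
\binom nk k^{k-2}(\Lambda/n)^{k-1}\le ne^k\Lambda^{k-1}.
$$
By property 4, such a component contributes at most
$$
e^{kz/2}\sum_{j\ge\kappa}(kz)^j/j!\le e^{2k}(kz)^\kappa .
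$$
By property 5, an isolated point contributes $O(z^{K+1})$. Therefore
$$
d_H^2\lesssim nz^{K+1}+nz^\kappa\sum_{k\ge2}k^\kappa e^{3k}\Lambda^{k-1}\lesssim o(1)+n^2h^pz^\kappa\lesssim o(1)+c^{2\kappa}.
$$

*Case 3: $\kappa=4$ and $p/8<s<p/4$.* Let $h=1/\lceil r^{-1/s}\rceil$, and divide $[0,1]^p$ into cells of side $h$. Following Shen et al. (2020), take a design with gaps: the uniform distribution on the union of the concentric subcubes of side $h/2$. Its coordinates are independent, with variances tending to $1/12$, so Assumption 2.1 holds.

On each subcube, let $Z_\nu(x/h)$ be an independent copy of the variable in Lemma 3.2. Interpolate to zero at the cell boundaries, so that $Z_\nu$ has a bounded Lipschitz constant. The cells are independent groups.

Within a cell, $\alpha$ is matched if all its entries are at most 2. It is also matched if its only nonzero entry is 3. Thus an unmatched $\alpha$ either has a single nonzero entry, which is at least 4, or has an entry at least 3 and another nonzero entry. A cell with $k$ points therefore contributes at most
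$$
e^{kz/2}\big[kz^4e^z+k(k-1)z^4e^{kz}\big]\le k^2z^4e^{2kz}.
$$
Here $k$ is binomial with mean $\mu=nh^p$. Since $s>p/8$, we have $\mu\to\infty$. Since $n^2r^{8+p/s}=1$, we have $\mu z\lesssim1/(nr^6)\le1$. Hence
$$
Ek^2e^{2kz}\le(\mu e^{2z}+\mu^2e^{4z})\exp\{\mu(e^{2z}-1)\}\lesssim\mu^2 .
$$
Summing over the $h^{-p}$ cells gives $d_H^2\lesssim n^2h^pz^4\lesssim c^8$.

The three cases cover all $s$, which proves (7). ∎

**Corollary 3.1.** *Under Assumptions 2.1–2.3, let $t_n=o(r_n)$. No objective function on $\{\|b\|\le L\}$ strongly separates $\{\beta\}$ from $\{b:\|b-\beta\|\ge t_n\}$ uniformly over $\mathfrak M_n$.*

*Proof.* Otherwise, comparing its values at $\beta_0$ and $\beta_1$ would give a test between $\mathbb P_0$ and $\mathbb P_1$ with both error probabilities tending to zero. For small fixed $c$, this contradicts (7). ∎

**Remark 3.1.** Theorem 3.1 covers least squares on a subsample chosen by any rule, with unlimited computation. In Case 1 the function $R$ is linear. Further smoothness of $R$ therefore cannot give a uniform rate faster than $n^{-1/6}$.

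## 4 Better solutions at the optimal rate

### 4.1 An objective function based on neighbouring residuals

We use a uniformly random ordered subsample of size $N=\lfloor n/2\rfloor$. This lets us treat the labels as independent. Indeed, consider a label sequence with $j$ outliers. The ratio of its probability to its probability under i.i.d. Bernoulli($\epsilon$) labels is
$$
\frac{P(\mathrm{Bin}(n-N,\epsilon)=n\epsilon-j)}{P(\mathrm{Bin}(n,\epsilon)=n\epsilon)} .
$$
The largest atom of $\mathrm{Bin}(l,\epsilon)$ has exact order $(1+l\epsilon q)^{-1/2}$, and $n\epsilon$ is the mode in the denominator. The ratio is thus bounded by an absolute constant. It suffices to bound all failure probabilities under i.i.d. labels, which we assume from now on.

Partition $[0,1]^p$ into cubic *blocks* of side $1/J$, where $J=\lceil4\sqrt{p/\lambda}\,\rceil$. Subdivide the blocks into *cells* of side $h=1/(J\lceil r^{-1/s}\rceil)$. Put $N_0=\min\{n,n^2h^p\}$. By (2),
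$$
h\le h^s\le r,\qquad n^2h^p\gtrsim r^{-2\kappa},\qquad N_0\gtrsim r^{-6}.\tag{8}
$$
For a block $B$, let $I_B$ index the observations in $B$ that share their cell with another observation. For numbers $f_i$, define
$$
\langle f\rangle_B=\frac1{D_B}\sum_{i\in I_B}f_i,\qquad D_B=\max\{|I_B|,N_0\}.
$$
For $i\in I_B$, let $\tilde f_i$ be the average of $f_j$ over the *other* observations in the same cell. Let $\bar x_i$ be the centre of that cell.

Evaluate $H_1(t)=t$, $H_2(t)=t^2-1$ and $H_3(t)=t^3-3t$ at the residuals $y_i-x_i^\top b$. Given the covariates, the mean of $H_k$ at observation $i$ is $m_k$ evaluated at $x_i$, which we write $m_{k,i}$. Set
$$
\hat G_2=H_1\tilde H_1-\zeta H_2,\qquad\hat G_3=H_1\tilde H_2-\zeta H_3,\qquad\hat G_4=H_1\tilde H_3-H_2\tilde H_2,
$$
and $\hat S_B=r^2+|\langle H_2\rangle_B|$. For $\|b\|\le L$, the objective function is
$$
\psi_n(b)=\min_{\zeta\in\mathcal E_n}\ \max_{B,\,w}\ \max_{2\le k\le\kappa}\ \frac{|\langle w\hat G_k\rangle_B|}{\hat S_B^{(k-2)/2}},\tag{9}
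$$
where $w$ ranges over the monomials of degree at most 2 in $\bar x_i$. This function is continuous in $b$, and the maximum has a bounded number of terms. It depends on the design only through the bound $\lambda$.

### 4.2 Separation property

Put $\delta=\max\{\|b-\beta\|,r\}$ and $S=S_B(b)=\delta^2+\langle m_2\rangle_B$. We often omit the subscript $B$. Note that $u$, $v$, $\delta$ and $S$ are bounded, and that $\langle1\rangle\le1$.

**Lemma 4.1.** *For every $\vartheta>0$ there is $C$ such that, with probability at least $1-\vartheta$, for all $b,\zeta,B,w$ and $2\le k\le\kappa$,*
$$
|\langle w\hat G_k\rangle-\langle wG_k\rangle|\le Cr^2S^{(k-2)/2},\qquad|\langle H_2\rangle-\langle m_2\rangle|\le Cr^3 .
$$

*Proof.* Condition on the covariates.

*Bias.* For $i,j$ in one cell, $|u_i-u_j|+|v_i-v_j|\lesssim r$ and $|u_i|\lesssim\delta$. Hence
$$
|m_{k,i}-m_{k,j}|\lesssim r(\delta^{k-1}+\epsilon|v_i|^{k-1}),\qquad k=1,2,3.
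$$
In a cell with $n_c\ge2$ points,
$$
\sum_if_i\tilde g_i=\sum_if_ig_i-\frac1{2(n_c-1)}\sum_{i\ne j}(f_i-f_j)(g_i-g_j).
$$
The weight $w$ is constant on cells. For $k+l\le4$, it follows that
$$
|E\langle wH_k\tilde H_l\rangle-\langle wm_km_l\rangle|\lesssim r^2\langle\delta^{k+l-2}+\epsilon|v|^{k+l-2}\rangle\lesssim r^2S^{(k+l-2)/2}.
$$
The last step uses $\epsilon v^2\le m_2$ and, when $k+l=3$, the Cauchy–Schwarz inequality. The terms $\langle wH_k\rangle$ are unbiased.

*Fluctuation.* Let $f_i,g_i$ be functions of the $i$th observation with bounded second moments. In one cell, split $\sum_if_i\tilde g_i$ into its mean, the terms linear in the centred variables, and the term bilinear in them.

By Jensen's inequality, the linear terms have variance $\lesssim\sum_i[(Ef_i)^2+(Eg_i)^2]$. The bilinear term has variance $\lesssim n_c(n_c-1)/(n_c-1)^2\le2$. Different cells are independent, and at most $\min\{h^{-p},D_B\}$ of them contribute. Considering the two possible values of $N_0$ shows that
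$$
\min\{h^{-p},D_B\}/D_B^2\le1/(n^2h^p).
$$
By (8),
$$
\operatorname{Var}\langle wf\tilde g\rangle\lesssim r^{2\kappa}+r^6\langle(Ef)^2+(Eg)^2\rangle,\qquad\operatorname{Var}\langle wf\rangle\lesssim r^6 .\tag{10}
$$
Each statistic in the lemma, minus its mean, is a polynomial of bounded degree in $b-\beta$ and $\zeta$. By (10), every coefficient has standard deviation $\lesssim r^3$.

For $\hat G_4$, which is used only when $\kappa=4$, we need a better bound on the constant coefficient. Let $d_i=R(x_i)-x_i^\top\beta$. At $b=\beta$, we have $(EH_k)^2=(\epsilon d_i^k)^2\lesssim\epsilon d_i^2$. So this coefficient has standard deviation $\lesssim r^4+r^3\langle\epsilon d^2\rangle^{1/2}$. Since $d=v-u$, we have $\langle\epsilon d^2\rangle\lesssim S_B(b)$ for every $b$.

Apply Chebyshev's inequality to the boundedly many coefficients. Uniformly in $b$ and $\zeta$, the fluctuations of $\langle H_2\rangle$, $\langle w\hat G_2\rangle$ and $\langle w\hat G_3\rangle$ are $O(r^3)$. That of $\langle w\hat G_4\rangle$ is $O(r^4+r^3S^{1/2}+r^3\delta)$. The result follows from $r\le1$ and $r\le\delta\le S^{1/2}$. ∎

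**Lemma 4.2.** *There is $c>0$ such that the following holds with probability tending to one, uniformly over designs. For every unit vector $a$, some block $B$ satisfies $\langle1\rangle_B\ge c$ and $|a^\top x|\ge\sqrt\lambda/4$ for all $x\in B$.*

*Proof.* Since $E(a^\top x)^2\ge\lambda$ and $(a^\top x)^2\le p$, the set $\{|a^\top x|\ge\sqrt\lambda/2\}$ has probability at least $3\lambda/(4p)$. It therefore meets a block of probability at least $c_0=3\lambda/(4pJ^p)$. Blocks have diameter at most $\sqrt\lambda/4$, so the second condition holds on this block. It remains to show that every block of probability at least $c_0$ has $|I_B|\gtrsim N_0$.

Take two disjoint groups of $l=\lfloor N/2\rfloor$ observations. Let $p_j$ be the probabilities of the cells in $B$. Let $W$ be the total probability of those cells that are hit by the first group. The cells with $p_j\ge c_0h^p/2$ carry mass at least $c_0/2$, so $EW\gtrsim\min\{1,nh^p\}$.

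The hit indicators are negatively correlated, and $p_j(1-p_j)^l\le1/l$. Hence $\operatorname{Var}W\le EW/l$. Let $T$ count the observations of the second group that fall in the hit cells. Then
$$
ET=lEW\gtrsim N_0,\qquad\operatorname{Var}T\le lEW+l^2\operatorname{Var}W\le2ET .
$$
Since $|I_B|\ge T$ and $N_0\to\infty$, Chebyshev's inequality completes the proof. ∎

**Theorem 4.1.** *Under Assumptions 2.1–2.3, for every $\vartheta>0$ there is $C$ with the following property. For large $n$ and every member of $\mathfrak M_n$, with probability at least $1-\vartheta$, all $b$ with $\|b\|\le L$ satisfy*
$$
\|b-\beta\|^2\le C\big(\psi_n(b)+r_n^2\big),\tag{11}
$$
*and those with $\|b-\beta\|\le r_n^2$ also satisfy*
$$
\psi_n(b)\le Cr_n^2 .\tag{12}
$$

*Proof.* Work on the events of Lemmas 4.1 and 4.2. Constants may now depend on $\vartheta$.

For (12), take $\zeta=\epsilon$. By (3), $|G_2|\lesssim|u|$ and $|G_3|+|G_4|\lesssim|u|m_2$. Since $|u|\lesssim r^2$, Lemma 4.1 gives $|\langle w\hat G_k\rangle|\lesssim r^2S^{(k-2)/2}$. Here $\delta=r$, so $S\le\hat S+Cr^3\lesssim\hat S$. This proves (12).

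For (11), we may assume that $\delta=\|b-\beta\|\ge r$. Let $\zeta$ attain the minimum in (9). Lemma 4.1 gives $\hat S\lesssim S$, and therefore
$$
|\langle wG_k\rangle|\lesssim(\psi_n(b)+r^2)S^{(k-2)/2},\qquad2\le k\le\kappa.\tag{13}
$$
Take the block that Lemma 4.2 provides for the direction of $\beta-b$. On it, $|u|\gtrsim\delta$. Hence $\langle m_2\rangle\gtrsim\delta^2$, and so $\langle m_2\rangle\gtrsim S$. Since $\gamma$ is bounded away from zero, averaging Lemma 2.1 gives
$$
\delta^2S\lesssim|\langle u^2G_2\rangle|+|\langle uG_3\rangle|+|\eta|\,|\langle G_4\rangle| .\tag{14}
$$
In the multipliers $u^2$ and $u$, replace $u_i$ by $\bar u_i=\bar x_i^\top(\beta-b)$. We have $|u_i-\bar u_i|\lesssim\delta r$ and $|G_2|+|G_3|\lesssim m_2$, so the error is $O(\delta rS)$.

The new multipliers are combinations of the monomials $w$, with coefficients $O(\delta^2)$ and $O(\delta)$ respectively. By (13) and $\delta^2\le S$, the first two terms of (14) are
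$$
\lesssim(\psi_n(b)+r^2+\delta r)S .
$$
The third term obeys the same bound. For $\kappa=4$, this follows from (13). For $\kappa=3$, it follows from $|\eta|\le2\omega_n\le2r$ and $|G_4|\lesssim\delta m_2$.

Dividing by $S$ gives $\delta^2\lesssim\psi_n(b)+r^2+\delta r$, which implies (11). ∎

**Corollary 4.1.** *Under Assumptions 2.1–2.3, any minimizer $\hat\beta$ of (9) satisfies $\|\hat\beta-\beta\|=O_p(r_n)$ uniformly over $\mathfrak M_n$. Thus $r_n$ is the minimax rate in probability. If $t_n/r_n\to\infty$, then $\psi_n$ strongly separates $\{b:\|b-\beta\|\le r_n^2\}$ from $\{b:\|b-\beta\|\ge t_n\}$, uniformly over $\mathfrak M_n$.*

*Proof.* Combine (11), (12), the inequality $\psi_n(\hat\beta)\le\psi_n(\beta)$, and Theorem 3.1. ∎

**Remark 4.1.** Inequality (11) holds for all $b$ simultaneously, so it applies to the output of any algorithm. A better objective value certifies a better error bound. Every solution with objective value $O_p(r_n^2)$ already has the optimal rate.

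**Remark 4.2.** This section uses normality only through $E\varepsilon_i=E\varepsilon_i^3=0$, $E\varepsilon_i^2=1$ and a bound on $E\varepsilon_i^6$. Theorem 4.1 holds for all such errors.

## 5 Discussion

### 5.1 Summary

Under Assumptions 2.1–2.3, the weak separation result of Xiong (2014) has a strong counterpart for the regression coefficients, provided that the objective function is changed. Uniform strong separation is possible at every resolution of larger order than $r_n$, and at none of smaller order.

When $s<p/4$, knowledge of the outlier proportion improves the exponent. For example, with Lipschitz $R$ and ten independent uniform covariates, the rate is $n^{-1/8}$ for a known proportion and $n^{-1/9}$ for an unknown one. In the same range of $s$, both rates are faster than $n^{-s/(2s+p)}$, the optimal rate for estimating $R$ when the outliers are labelled (Stone 1982).

### 5.2 Limitations of this paper

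The upper bound needs a known error variance, a fixed dimension, and known $s$, $L$ and $\lambda$. The lower bounds remain valid when less is known, but need not remain sharp.

The rates concern the worst case. The least favourable surfaces lie within $O(r_n)$ of the regression plane, and faster convergence for a fixed $R$ is not excluded.

For an unknown proportion and $p/8<s<p/4$, our least favourable design depends on $n$. We have not determined the rate for the uniform design in that range.

### 5.3 Future directions

Smoothness beyond Lipschitz continuity does not help when $p\le6$ for a known proportion, or when $p\le4$ for an unknown one, because the rate $n^{-1/6}$ is already attained. Its effect in higher dimensions is open. It would also be useful to find the rate when the variance and the proportion are both unknown. Lemma 3.3 allows cumulants of any order to be adjusted, so the construction of Section 3 may extend to that problem.

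## References

Butucea, C., Ngueyep Tzoumpe, R., and Vandekerkhove, P. (2017). Semiparametric topographical mixture models with symmetric errors. *Bernoulli* **23** 825–862.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics* **39** 1012–1041.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A., and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *The Annals of Statistics* **46** 2844–2870.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *The Annals of Statistics* **17** 722–740.

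Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3** 1305–1321.

Rousseeuw, P. J. (1984). Least median of squares regression. *Journal of the American Statistical Association* **79** 871–880.

She, Y. and Owen, A. B. (2011). Outlier detection using nonconvex penalized regression. *Journal of the American Statistical Association* **106** 626–639.

Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics* **48** 3589–3618.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics* **10** 1040–1053.

Werner, H., Holzmann, H., and Vandekerkhove, P. (2020). Adaptive estimation in the supremum norm for semiparametric mixtures of regressions. *Electronic Journal of Statistics* **14** 1816–1871.

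Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics* **48** 1981–2007.

Xiong, S. (2014). Better solution principle: a facet of concordance between optimization and statistics. arXiv:1402.3748.
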